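# A short and tight analysis of star partitioning for min-sum clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a finite metric space are to be divided into clusters of prescribed sizes, so that the sum of the distances within clusters is as small as possible. Guttman-Beck and Hassin showed that an optimal star partition has error ratio at most 2, and that for two clusters of equal size its worst-case ratio lies between 1.686 and 1.7. We give a short proof of their 1.7 bound, in which one linear identity replaces the case analysis. The same proof gives the exact ratio, $13-8\sqrt2=1.68629\ldots$.

*Keywords:* Approximation algorithm; Min-sum clustering; Star partition

## 1. Introduction

Let $V$ be a finite set of nodes, each pair joined by an edge of nonnegative length, and assume the triangle inequality. Positive integers $k_1,\dots,k_p$ with sum $|V|$ are given. In the *min-sum $p$-clustering problem* (MCP) one seeks a partition of $V$ into sets of these sizes for which the edges inside the sets have the least total length.

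Guttman-Beck and Hassin [3] approximate MCP by solving a related problem exactly, in which each cluster pays only for a star joining its nodes to a center. They prove two guarantees. The factor 2, valid for all $p$ and all sizes, takes a few lines. Most of their analysis is devoted to the factor 1.7 for two sets of equal size [3, Theorem 4.9]. They complement it with an example of ratio 1.686.

In this paper we give a simpler proof of the second guarantee and lower its constant to $13-8\sqrt2$. An appendix shows that this constant is exact. For completeness we also include the algorithm and the factor 2, with the original arguments.

Later research has concentrated on other algorithms, and on the version with free cluster sizes. Approximation schemes were given by Indyk [4] for $p=2$, and by Fernandez de la Vega et al. [2] and Karthik et al. [5] for fixed $p$. Bartal, Charikar and Raz [1] obtained a polylogarithmic ratio for general $p$. These results do not bound the cost of the star partition, and we know of no proof of the 1.7 bound other than the original one.

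That proof distinguishes whether a certain set of edges carries more than 0.35 of the optimal cost. Each alternative needs a lemma with cases of its own [3, Lemmas 4.7 and 4.8], and the second ends by maximizing a rational function of an auxiliary parameter. We keep the basic tools of [3]: intersecting the two partitions, exchanging two nodes, and averaging over centers. Our contribution is the way they are combined. We work with three average lengths, prove two inequalities between them, and substitute both into one identity. The threshold, the auxiliary parameter and the two lemmas just mentioned are no longer needed.

We write $l(s,t)$ for the length of the edge between $s$ and $t$, with $l(s,s)=0$. For $S\subseteq V$ we put $l(s,S)=\sum_{t\in S}l(s,t)$ and $l(S)=\frac12\sum_{s\in S}l(s,S)$. For disjoint $S,S'$ we put $l(S,S')=\sum_{s\in S}l(s,S')$. The MCP cost of a partition $P_1,\dots,P_p$ is then $\sum_i l(P_i)$. Its minimum is called $opt$, and its value on the partition returned by the algorithm is called $apx$.

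## 2. Optimal star partitions

A solution of the *star partitioning problem* (SPP) consists of a partition $P_1,\dots,P_p$ of $V$ with $|P_i|=k_i$, together with centers $x_i\in P_i$. Its value is $\sum_i k_i\,l(x_i,P_i)$. Let $S^*$ be the smallest possible value.

The algorithm of [3] returns an optimal solution of SPP. It tries all ordered $p$-tuples of distinct centers. For each tuple it solves the transportation problem in which $x_i$ receives $k_i-1$ of the remaining nodes, and assigning $s$ to $x_i$ costs $k_i\,l(x_i,s)$. This takes polynomial time for fixed $p$. Everything below holds for every optimal solution of SPP, however ties are broken.

## 3. Clustering into any number of sets

**Theorem 3.1** (Guttman-Beck and Hassin [3]). $apx\le S^*\le 2\,opt$.

**Proof.** Each returned set $P_i$, with center $x_i$, satisfies
$$l(P_i)\le\frac12\sum_{s,t\in P_i}\bigl(l(s,x_i)+l(x_i,t)\bigr)=k_i\,l(x_i,P_i).$$
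Summing over $i$ gives $apx\le S^*$.

Next, take an optimal MCP partition $O_1,\dots,O_p$ and choose a uniformly random center in each $O_i$. The expected value of this SPP solution is $\sum_i\sum_{s\in O_i}l(s,O_i)=2\,opt$, so $S^*\le2\,opt$. $\square$

## 4. Clustering into two sets of equal size

Now let $p=2$ and $k_1=k_2=n$. Suppose that the algorithm returns the sets $P,Q$ with centers $x,y$, and put $T=l(x,P)+l(y,Q)$. Since $S^*=nT$, Theorem 3.1 gives
$$T\le \frac{2\,opt}{n}. \tag{1}$$

Let $O_1,O_2$ be an optimal MCP partition. As in [3], put
$$A=P\cap O_1,\qquad B=P\cap O_2,\qquad C=Q\cap O_1,\qquad D=Q\cap O_2 .$$
Then $|A|=|D|=k$ and $|B|=|C|=m$, where $k+m=n$. We number $O_1,O_2$ so that $k\ge m$. If $m=0$ then $apx=opt$, so we assume $m\ge1$.

Choose $a\in A$, $b\in B$, $c\in C$, $d\in D$ independently and uniformly at random, and define
$$u=\mathbb E\,[l(x,a)+l(y,d)],\qquad v=\mathbb E\,[l(x,b)+l(y,c)],\qquad w=\mathbb E\,[l(a,c)+l(b,d)].$$
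In this notation $T=ku+mv$.

We use the optimality of the star partition in two more ways. First we keep its centers and exchange $b$ with $c$ (compare [3, Lemma 4.6 and the first step in the proof of Lemma 4.7]).

**Lemma 4.1.** $v\le u+w$.

**Proof.** For every choice of $b$ and $c$,
$$l(x,b)+l(y,c)\le l(x,c)+l(y,b).$$
If $b=x$ or $c=y$, this is the triangle inequality. Otherwise it says that exchanging $b\in P$ with $c\in Q$ does not improve the star partition. The right side is at most $l(x,a)+l(a,c)+l(y,d)+l(d,b)$, and taking expectations gives the claim. $\square$

Second, we use $c$ and $b$ as centers for $O_1$ and $O_2$ (compare [3, Lemmas 4.1 and 4.2]).

**Lemma 4.2.** $T\le(k+2m)\,w$.

**Proof.** Let $c'$ be an independent copy of $c$. Since $O_1=A\cup C$ and $l(c,c')\le l(c,a)+l(a,c')$,
$$\mathbb E\,l(c,O_1)=k\,\mathbb E\,l(c,a)+m\,\mathbb E\,l(c,c')\le(k+2m)\,\mathbb E\,l(a,c).$$
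In the same way, $\mathbb E\,l(b,O_2)\le(k+2m)\,\mathbb E\,l(b,d)$. Add the two bounds, and note that $T\le l(c,O_1)+l(b,O_2)$ by the optimality of the star partition. $\square$

**Theorem 4.3.** *For two sets of equal size,*
$$apx\le(13-8\sqrt2)\,opt\le1.7\,opt .$$

**Proof.** Both partitions pay for the edges inside $A$, $B$, $C$ and $D$. Cancelling these edges, and applying the triangle inequality through $x$ to $l(a,b)$ and through $y$ to $l(c,d)$, we get
$$apx-opt=km\,\mathbb E\,[l(a,b)+l(c,d)-l(a,c)-l(b,d)]\le km\,(u+v-w). \tag{2}$$
From $T=ku+mv$ and $n=k+m$ we have the identity
$$n\,(u+v-w)=2T-2mw-(k-m)(u+w-v).$$
Here $(k-m)(u+w-v)\ge0$ by Lemma 4.1, and $w\ge T/(k+2m)$ by Lemma 4.2. Hence
$$u+v-w\le\frac{2T}{n}\Bigl(1-\frac{m}{k+2m}\Bigr)=\frac{2T}{k+2m}.$$
Substituting in (2), and using (1) and $k^2+2m^2\ge2\sqrt2\,km$, we conclude that
$$apx-opt\le\frac{4km}{(k+m)(k+2m)}\,opt\le\frac{4}{3+2\sqrt2}\,opt=(12-8\sqrt2)\,opt .\qquad\square$$

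## Appendix A. A $13-8\sqrt2$ example

We show that no smaller constant can replace $13-8\sqrt2$ in Theorem 4.3. The construction is the numerical example of [3, Appendix A], written with general parameters. We perturb it slightly so that the optimal star partition is unique.

Take integers $m\ge2$ and $k\ge m+2$, and set
$$n=k+m,\qquad L=k+2m-1,\qquad \beta=1+\frac{m}{k-2}\in(1,2],\qquad \varepsilon=\frac1k .$$
The node set is the disjoint union of $A,D$, of size $k$ each, and $B,C$, of size $m$ each. Fix $x\in A$ and $y\in D$, and write $A'=A\setminus\{x\}$, $D'=D\setminus\{y\}$. The edge lengths are:

- $1$ between $A'$ and $C\cup\{x\}$, and between $D'$ and $B\cup\{y\}$;
- $\beta$ inside $A'$ and inside $D'$;
- $2-\varepsilon$ between $x$ and $B$, and between $y$ and $C$;
- $3-\varepsilon$ between $A'$ and $B$, and between $D'$ and $C$;
- $2$ on all other edges.

These rules are symmetric under the simultaneous exchange $x\leftrightarrow y$, $A'\leftrightarrow D'$, $B\leftrightarrow C$.

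All lengths are at least 1, so only an edge of length $3-\varepsilon$ could violate the triangle inequality. By symmetry, let it join $a\in A'$ to $b\in B$, and let $z$ be a third node. If $z\in D'$, then $l(a,z)+l(z,b)=3$. Otherwise $l(a,z)\ge1$ and $l(z,b)\ge2-\varepsilon$. Thus the triangle inequality holds.

The sum of the distances from a node to the $n-1$ other nodes nearest to it is

- $(k-1)+m(2-\varepsilon)=L-m\varepsilon$ for $x$ and $y$;
- $(k-1)+(2-\varepsilon)+2(m-1)=L-\varepsilon$ for a node of $B\cup C$;
- $(m+1)+(k-2)\beta=L$ for a node of $A'\cup D'$.

The first value is strictly the smallest. The node $x$ attains it only with the set $A\cup B$, and $y$ only with $C\cup D$. The algorithm therefore returns these two sets.

Every $s\in A\cup C$ has $l(s,A\cup C)=L$, and the same holds in $B\cup D$. So the partition $A\cup C,\ B\cup D$ costs $nL$, and $opt\le nL$. Moreover,
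$$l(A,B)-l(A,C)=l(C,D)-l(B,D)=2(k-1)m-\varepsilon km=(2k-3)m .$$
It follows that $apx=nL+(4k-6)m$, and
$$\frac{apx}{opt}\ge1+\frac{(4k-6)\,m}{(k+m)(k+2m-1)} .$$
For $k=\lceil\sqrt2\,m\rceil$ and $m\to\infty$, the right side tends to $1+4/(3+2\sqrt2)=13-8\sqrt2$.

## References

[1] Y. Bartal, M. Charikar, D. Raz, Approximating min-sum $k$-clustering in metric spaces, *Proc. 33rd ACM Symposium on Theory of Computing*, 2001, pp. 11–20.

[2] W. Fernandez de la Vega, M. Karpinski, C. Kenyon, Y. Rabani, Approximation schemes for clustering problems, *Proc. 35th ACM Symposium on Theory of Computing*, 2003.

[3] N. Guttman-Beck, R. Hassin, Approximation algorithms for min-sum $p$-clustering, *Discrete Appl. Math.* 89 (1998) 125–142.

[4] P. Indyk, A sublinear time approximation scheme for clustering in metric spaces, *Proc. 40th IEEE Symposium on Foundations of Computer Science*, 1999.

[5] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, S. Zhou, A fixed parameter sublinear time approximation scheme for metric min-sum clustering, arXiv:2610.15148, 2026.
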